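# On the Critical Smoothness for the Rank Condition of Diagonalizable Linear Ensemble Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how smooth the control vector field of a linear ensemble must be for the rank condition on its ensemble controllability matrix to imply uniform ensemble controllability (UEC). We consider real-analytic diagonalizable drifts $A$ in real Jordan form, indexed by a compact interval. Their eigenvalue curves may cross, overlap, and enclose holes, but form no zero angles and are stationary only away from the nonreal spectrum. From the corners of the spectrum we compute an angle $\theta(A)$. For $s>1$, we prove that the rank condition implies UEC for all control vector fields of Gevrey order $s$, with any number of inputs, if and only if $s\le 1+\theta(A)/\pi$. We also characterize the drifts in this class for which the implication holds for real-analytic control vector fields, and show that it can fail even for these.

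## 1. Introduction

Ensemble control concerns the steering of a continuum of dynamical systems by one common input. The problem arises whenever the members of a population cannot be addressed separately, as with nuclear spins, neurons, or robots with uncertain parameters. Since the state space is infinite-dimensional, it is valuable to know when controllability can be decided by finite-dimensional tests.

For linear ensembles, such tests have been derived from polynomial approximation [4, 7, 11] and, for real spectra, from separating points [8]. Miao, Cheng, and Li [9] introduced the *ensemble controllability matrix* for diagonalizable drifts with complex eigenvalues. Its rank condition is always necessary for UEC. Using the Stone–Weierstrass theorem for modules, they showed that it is sufficient if the reachable set is invariant under the adjoint of the drift. They also showed that their localization argument breaks down for an ensemble whose spectrum is a circle. That ensemble, however, violates the rank condition, so it does not tell us whether the test itself can be trusted. The spectral decomposition theorem of [4] does not apply either, as it requires disjoint spectral components that do not separate the plane.

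We ask the following question: *given the drift, how smooth must the control vector field be for the rank condition to imply UEC?* Neither the rank condition nor UEC refers to derivatives in the parameter. Nevertheless, for the analytic drifts of Definition 3.1, there is a sharp threshold in the Gevrey scale, located at the order $1+\theta(A)/\pi$ (Theorem 3.6). When the eigenvalue curves meet only at transversal double crossings,

$$
\theta(A)=\min_{\Gamma}\ \max\{\text{interior angles of }\Gamma\text{ that are less than }\pi\},
\tag{1.1}
$$

where $\Gamma$ runs over the Jordan curves in the spectrum, $\max\emptyset=0$, and $\min\emptyset=\infty$. For the circular drift of [9], the critical order is $2$. The real-analytic case requires a separate criterion, given in Theorem 3.7. To our knowledge, no dependence of this kind has been observed before.

The closest work in function theory concerns the density of polynomial modules on boundaries of domains. There the obstruction is a pseudocontinuation [5], which leads to the notion of a Nevanlinna domain [1, 3]. The known fact that polygons are not Nevanlinna domains (see [2]) is a precursor of our use of corners. The relation between a Gevrey order and the opening of a sector goes back to Watson [13]. Our general tools, namely Cauchy transforms of annihilating measures and patching by the $\bar\partial$-equation, are classical [6].

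Section 2 reviews the rank condition and puts the problem in scalar form. Section 3 defines $\theta(A)$, proves the two theorems, and gives examples. Standard facts on Gevrey functions are collected in the appendix.

## 2. Preliminaries

We write $[1:n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. The letters $c,C$ denote positive constants that may change from line to line. For $s\ge1$, a function on a compact interval belongs to the Gevrey class $\mathcal G^s$ if $\sup|f^{(k)}|\le C^{k+1}(k!)^s$ for all $k\in\mathbb N$. Thus $\mathcal G^1$ consists of the real-analytic functions.

Let $K\subset\mathbb R$ be a nondegenerate compact interval. We consider the real-valued ensemble (R-ensemble)

$$
\frac{d}{dt}X(t,\beta)=A(\beta)X(t,\beta)+B(\beta)u(t),\qquad
A=\operatorname{diag}\{\lambda_1,\dots,\lambda_{n_0},A_1,\dots,A_l\},
\tag{2.1}
$$

where $\beta\in K$, $A_j=\begin{bmatrix}\alpha_j&-\omega_j\\ \omega_j&\alpha_j\end{bmatrix}$, $n=n_0+2l$, and $B\in C(K,\mathbb R^{n\times m})$. The eigenvalues $\lambda_j$ and $\alpha_j\pm i\omega_j$ are assumed to be real-analytic and nonconstant. The union $\mathcal K$ of their ranges is called the spectrum.

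**Definition 2.1 (UEC).** The ensemble (2.1) is *uniformly ensemble controllable* if every initial state in $C(K,\mathbb R^n)$ can be steered in finite time, by a piecewise constant input, arbitrarily close in the sup-norm to every target in $C(K,\mathbb R^n)$.

For $\eta\in\mathcal K$, finitely many of the matrices $A(\beta)$ have $\eta$ as an eigenvalue. The ensemble controllability matrix $G(\eta)$ of [9] is the Kalman matrix of the parallel connection of the corresponding systems. The *rank condition* requires $G(\eta)$ to have full row rank for all $\eta\in\mathcal K$.

**Definition 2.2 (Decisiveness).** Given $A$, the rank condition is *decisive in* $\mathcal G^s$ if, for every $m$ and every $B\in\mathcal G^s(K,\mathbb R^{n\times m})$ satisfying it, the ensemble (2.1) is uniformly ensemble controllable.

As in [9], we pass to scalar functions on $\mathcal X=K\times[1:n]$. Replacing the two coordinates $X_p,X_{p+1}$ of each block by $X_p\pm iX_{p+1}$ makes $A$ diagonal. For $x=(\beta,j)$, let $\xi(x)$ be the $j$th diagonal entry and $b(x)$ the $j$th row of the transformed control matrix. We call $\xi^{-1}(z)$ the *fiber* over $z$.

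Let $x\mapsto x^*$ exchange the two indices of each block and fix the other indices. For functions and measures on $\mathcal X$, put $f^*(x)=\overline{f(x^*)}$ and $\mu^*(E)=\overline{\mu(E^*)}$. In the plane, we use the same notation with $z^*=\bar z$. Objects fixed by $*$ are called *symmetric*. Both $\xi$ and $b$ are symmetric, and every symmetric $b$ comes from a real $B$.

**Lemma 2.3.**

(a) *The rank condition holds if and only if the rows $b(x)$ are linearly independent on every fiber.*

(b) *UEC fails if and only if there is a nonzero symmetric complex measure $\mu$ on $\mathcal X$, called an annihilator, with $\int\xi^kb\,d\mu=0$ for all $k\in\mathbb N$.*

*Proof.* Part (a) is the Hautus test for diagonal systems. By [12] (see also [4, Section 2]), UEC holds if and only if the columns of the $A^kB$ span a dense subspace of $C(K,\mathbb R^n)$. After complexification, the Hahn–Banach theorem gives (b) without the symmetry. If $\mu\ne0$ satisfies the moment equations, so do the symmetric measures $\mu+\mu^*$ and $i(\mu-\mu^*)$, and one of them is nonzero. ∎

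The Cauchy transform of a compactly supported measure $\nu$ in the plane is

$$
\hat\nu(z)=\frac1\pi\int\frac{d\nu(\zeta)}{z-\zeta}.
$$

It satisfies $\bar\partial\hat\nu=\nu$ in the sense of distributions, and the mean of $|\hat\nu|$ over any disc of radius $\delta$ is at most $C\|\nu\|/\delta$. If $F$ is bounded and holomorphic off finitely many analytic arcs, with continuous one-sided boundary values on the open arcs, then $\bar\partial F=\frac i2[F]\,dz$. Here $[F]$ is the left boundary value minus the right one.

## 3. UEC of R-Ensembles through Corners of the Spectrum

In this section, we associate with every annihilator a union of holes of the spectrum, and we determine which corners this union can have. We begin with the geometric definitions.

A *half-branch* at $x\in\mathcal X$ is a small one-sided neighborhood of $x$. The germ of its image under $\xi$ is a *half-edge* at $\xi(x)$. By analyticity, two half-edges at $z$ either coincide or meet only at $z$.

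**Definition 3.1 (Regular Drift).** The drift in (2.1) is *regular* if

- (A1) $\xi'(x)\ne0$ whenever $\xi(x)$ lies in the closure of $\mathcal K\setminus\mathbb R$;
- (A2) distinct half-edges at the same point have distinct tangent rays.

Overlapping branches and crossings of any multiplicity are allowed. **From now on, $A$ is regular.**

The spectrum is a finite graph. More precisely, there is a finite symmetric set $V$ of *vertices*, containing the images of the endpoints of $\mathcal X$ and of the zeros of $\xi'$, such that $\mathcal K\setminus V$ consists of finitely many open analytic arcs. These arcs are the *edges*, and the preimage of each is a finite union of *sheets* mapped diffeomorphically onto it. The components of $\mathbb C\setminus\mathcal K$ are the *faces*. The half-edges at any $z\in\mathcal K$ cut a small disc about $z$ into *sectors*, each of positive angle. For $x\in\xi^{-1}(z)$, we denote by $\Gamma_x$ the arc traced in this disc by a neighborhood of $x$.

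**Definition 3.2 (Region and Shielding Point).** Choose a nonempty symmetric collection of bounded faces. These faces and their sectors are called *inner*, and all others *outer*. The interior $W$ of the closure of the union of the inner faces is a *region*.

A point $x\in\xi^{-1}(\partial W)$ is *shielding* if it is not an endpoint of $\mathcal X$ and one of the two sides of $\Gamma_x$ contains only inner sectors. This open side is denoted by $H_x$.

Note that $\partial W$ consists of the points having both an inner and an outer sector. By symmetry, such points lie in the closure of $\mathcal K\setminus\mathbb R$. Hence $\xi'\neq0$ over $\partial W$, and the sides of $\Gamma_x$ are well defined.

**Definition 3.3 (Critical Angle and Sealed Region).** An inner sector at $z\in\partial W$ is *exposed* if it is not contained in $H_x$ for any shielding point $x$ over $z$. Let $\theta(W)$ be the largest angle of an exposed sector, or $0$ if there is none. The *critical angle* is

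$$
\theta(A)=\min_W\theta(W),
$$

with $\theta(A)=\infty$ if there is no bounded face.

The region $W$ is *sealed* if some relatively open and closed subset $Y_0$ of $\xi^{-1}(\partial W)$ consists of shielding points and satisfies $\xi(Y_0)=\partial W$.

Exposed sectors occur only at vertices, so both notions can be checked by a finite inspection of the eigenvalue curves.

**Lemma 3.4.**

(a) *Suppose that $B$ satisfies the rank condition and has an annihilator $\mu$. Let $F$ be the Cauchy transform of the row-valued measure $\xi_*(b\mu)$. Then the faces on which $F\not\equiv0$ are the inner faces of a region $W_\mu$.*

(b) *Let $\mu\neq0$ be a symmetric measure on $\mathcal X$, and put*

$$
\mathcal M^s(\mu)=\Big\{\phi\in\mathcal G^s(\mathcal X,\mathbb C):\int\xi^k\phi\,d\mu=0\ \text{ for all }k\in\mathbb N\Big\}.
$$

*If there is a finite family in $\mathcal M^s(\mu)$ whose restrictions span $\mathbb C^{\xi^{-1}(z)}$ for every $z\in\mathcal K$, then the rank condition is not decisive in $\mathcal G^s$.*

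*Proof.* (a) The function $F$ is symmetric, and its expansion at infinity shows that it vanishes on the unbounded face. Suppose it vanishes on every face. Since $\mathcal K$ has zero area, $\xi_*(b\mu)=\bar\partial F=0$. Over an edge or a vertex, with sheets $x_j(z)$, write the images of the corresponding parts of $\mu$ as $h_j\sigma$, where $\sigma$ is a positive measure. Then $\sum_jh_j(z)b(x_j(z))=0$ for $\sigma$-almost every $z$. Lemma 2.3(a) gives $h_j=0$, so that $\mu=0$, a contradiction.

(b) The space $\mathcal M^s(\mu)$ is invariant under $*$. Take as components of $b$ the functions $\phi+\phi^*$ and $i(\phi-\phi^*)$, with $\phi$ in the given family, and apply Lemma 2.3. ∎

The next lemma is the source of the threshold.

**Lemma 3.5.** *In Lemma 3.4(a), suppose that $W_\mu$ has an exposed sector $\Sigma$ of angle $\theta$. Then $B\notin\mathcal G^{1+\theta/\pi}$.*

*Proof.* Put $\rho=\pi/\theta$ and suppose that $b\in\mathcal G^{1+1/\rho}$. Choose the coordinate $z$ so that $\Sigma$ has vertex $0$ and is bisected by the positive axis. Let $x_1,\dots,x_\kappa$ be the fiber over $0$, and write $\Gamma_j=\Gamma_{x_j}$. Near $0$ we have $\bar\partial F=\sum_jb_j\mu_j$, where $b_j$ and $\mu_j$ are obtained by transporting $b$ and $\mu$ from a neighborhood of $x_j$ to $\Gamma_j$. For $\kappa<j\le m$, put $\Gamma_j=\emptyset$ and $\mu_j=0$.

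*Step 1: Separating the branches at scale $r$.* Let $r$ be small and $d=\lfloor c_0r^{-\rho}\rfloor$. For $j\le\kappa$, let $p_j$ be the Taylor polynomial of $b$ at $x_j$ of degree $d-1$, composed with the holomorphic local inverse of $\xi$. On $|z|<4r$, its $k$th term is bounded by $C(Crk^{1/\rho})^k$. If $c_0$ is small, this is at most $Ce^{-k}$ for $1\le k\le d$. The Taylor remainder on $\Gamma_j$ obeys the same bound with $k=d$. Hence

$$
|p_j-b_j|\le Ce^{-cr^{-\rho}}\quad\text{on }\Gamma_j\cap\{|z|<4r\}.
$$

By dominated convergence, we also have $\sup_{|z|<4r}|p_j-b(x_j)|\to0$ as $r\to0$.

The rows $b(x_j)$ are independent. We can therefore complete the rows $p_j$, by fixed constant rows, to an $m\times m$ matrix that is bounded together with its inverse on $|z|<4r$, uniformly in $r$. Let $q_{1,r},\dots,q_{m,r}$ be the columns of the inverse. On this disc,

$$
\bar\partial(Fq_{j,r})=\mu_j+\sigma_j,\qquad
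\sigma_j=\sum_i(b_i-p_i)q_{j,r}\,\mu_i,\qquad
\|\sigma_j\|\le Ce^{-cr^{-\rho}}.
$$

Thus $f_j=Fq_{j,r}-\hat\sigma_j$ is holomorphic on $\{|z|<4r\}\setminus\Gamma_j$.

*Step 2: Propagating smallness from an outer sector.* Let $T_j$ be the tangent ray or line of $\Gamma_j$ at $0$, with $T_j=\emptyset$ for $j>\kappa$. Let $\Omega_j$ be the component of $\{|w|<4\}\setminus T_j$ that meets the open tangent cone of $\Sigma$. Since $\Sigma$ is exposed, $\Omega_j$ also meets the open tangent cone of an outer sector. In particular, the two boundary rays of the cone of $\Sigma$ cannot both lie in $T_j$, so at least one of them runs inside $\Omega_j$.

By the mean value inequality, the functions $w\mapsto rf_j(rw)$ are uniformly bounded on each relatively compact subdomain of $\Omega_j$ for small $r$. On a fixed small disc in the outer cone we have $F(rw)=0$, so there they are $O(e^{-cr^{-\rho}})$. The two-constants theorem extends this estimate, with a smaller $c$, to any compact $E\subset\Omega_j$. Adding back $\hat\sigma_j$, we obtain for small $r$

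$$
|F(z)q_{j,r}(z)|\le\frac{Ce^{-cr^{-\rho}}}{\operatorname{dist}(z,\mathcal K)},\qquad z/r\in E,\quad z\notin\mathcal K.
\tag{3.1}
$$

*Step 3: Improving the decay in $\Sigma$.* Fix $0<\varepsilon<\min\{1,1/\rho\}$. On the half-plane $\operatorname{Re}t\ge t_0$, define $z(t)=(t+t^{1-\varepsilon})^{-1/\rho}$. Then $|\arg z(t)|\le\theta/2-c|t|^{-\varepsilon}$, whereas the sides of $\Sigma$ satisfy $\arg z=\pm\theta/2+O(|z|)$. For large $t_0$, it follows that $z(t)\in\Sigma$ and $\operatorname{dist}(z(t),\mathcal K)\ge c|t|^{-\varepsilon-1/\rho}$. Hence

$$
\Lambda_a(t)=e^{a(t-t_0)}\,t^{-\varepsilon-1/\rho}F(z(t))
$$

is holomorphic, not identically zero, and bounded when $a=0$. Whenever $\Lambda_a$ is bounded, the Phragmén–Lindelöf principle gives $|\Lambda_a|\le\sup|\Lambda_0|$. Consequently, there is a largest $a\ge0$ for which $\Lambda_a$ is bounded. Fix this $a$.

For large $R$, put $r=R^{-1/\rho}$ and $t=t_0+R\zeta$, where $\zeta$ ranges over the half-annulus

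$$
S=\{\operatorname{Re}\zeta\ge0,\ 2^{-\rho}\le|\zeta|\le2^\rho\}.
$$

Then $z(t)/r\to\zeta^{-1/\rho}$ uniformly as $R\to\infty$. The functions $\Lambda_a(t)q_{j,r}(z(t))$ are therefore holomorphic and uniformly bounded on $S$. On at least one straight side of $S$, the point $z(t)/r$ stays in a compact subset of $\Omega_j$. On that side $|e^{a(t-t_0)}|=1$, so (3.1) gives the bound $Ce^{-cR}$. The two-constants theorem yields a bound of the same form at $\zeta=1$. As this holds for every $j\in[1:m]$,

$$
|\Lambda_a(t_0+R)|\le Ce^{-cR}.
$$

Thus $\Lambda_{a+c}$ has exponential type and is bounded both on the line $\operatorname{Re}t=t_0$ and on $[t_0,\infty)$. By the Phragmén–Lindelöf principle in the two quadrants, it is bounded. This contradicts the maximality of $a$. ∎

**Theorem 3.6.** *Let $A$ be a regular drift and $s>1$. The rank condition is decisive in $\mathcal G^s$ if and only if*

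$$
s\le1+\frac{\theta(A)}{\pi}.
$$

*Proof.* (Sufficiency): Suppose that $B\in\mathcal G^s$ satisfies the rank condition and has an annihilator $\mu$. Then the region $W_\mu$ exists, and $\theta(W_\mu)\ge\theta(A)\ge\pi(s-1)>0$. This contradicts Lemma 3.5.

(Necessity): Let $W$ be a region with $\theta(W)<\pi(s-1)$. We construct a measure to which Lemma 3.4(b) applies. Choose $\rho\ge1/(s-1)$ such that $\rho\,\theta(W)<\pi$, and such that $\cos\rho\varphi<1$ for each of the finitely many angles $\varphi\in(0,2\pi)$ between two half-edges at a vertex. Fix $M$ with $M\cos(\rho\,\theta(W)/2)>1$.

We use three terms. A *cutoff at $z$* is a real radial $\mathcal G^s$ function, supported in a small disc about $z$ and equal to $1$ near $z$. A function holomorphic off $\mathcal K$ is *tame* if it has continuous one-sided boundary values on the edges that are locally of class $\mathcal G^s$. A function on a half-edge or half-branch is *flat* if it is $\mathcal G^s$ up to the initial point and vanishes there to infinite order.

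*Step 1: Models at the vertices.* Let $v\in V\cap\partial W$. Near $v$, define

$$
N(z)=\exp\!\big(-M((z-v)/\tau_\Sigma)^{-\rho}\big)
$$

on each exposed sector $\Sigma$, where $\tau_\Sigma$ is its unit bisector. Put $N=0$ on all other sectors. For a half-edge $\gamma$ at $v$ with unit tangent $\tau_\gamma$, let

$$
\psi_\gamma(z)=\exp\!\big(((z-v)/\tau_\gamma)^{-\rho}\big).
$$

Here we take the principal power near $\gamma$, and continue it to the disc slit along a ray inside an outer sector. The choice of $M$ makes $N$ and $N\psi_\gamma$ bounded. By the choices of $M$ and $\rho$ and by Lemma A.1(a),

$$
[N]\text{ and }[N]\psi_\gamma\text{ are flat on every half-edge},\qquad
\psi_\gamma/\psi_{\gamma'}\text{ is flat on }\gamma'\text{ if }\gamma'\ne\gamma.
\tag{3.2}
$$

Put $F_v=N+\sum_x\mathbf 1_{H_x}$, where the sum runs over the shielding points above $v$. This function vanishes on outer sectors, equals $N$ on exposed sectors, and is a positive integer on the other inner sectors. Let $L_v$ be $0$, the exponent of $N$, and the real logarithm of that integer, respectively.

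*Step 2: A global function.* Take cutoffs $\chi_v$ with disjoint supports and a common profile. Lemma A.2 provides functions $U_v$ with $\bar\partial U_v=-L_v\bar\partial\chi_v$. Then

$$
L=\sum_{v\in V\cap\partial W}(\chi_vL_v+U_v)
$$

is symmetric, holomorphic off $\mathcal K$, and tame. The function $g_v=L-L_v$ is holomorphic near $v\in V\cap\partial W$, and $L$ is holomorphic near every other vertex.

Set $F_0=\mathbf 1_We^L$. This function is bounded and compactly supported, and equals $e^{g_v}F_v$ near $v$. Its jump has no zeros on the edges in $\partial W$.

*Step 3: The measure.* For a measure $\nu$ on the edges, let $\nu^\uparrow$ be the lift to $\mathcal X$ that shares $\nu$ equally among the sheets. For a shielding point $x$ over $v$, let $\nu_x=\pm\frac i2\,d\xi$ be the lift of $\bar\partial\mathbf 1_{H_x}$ to a neighborhood of $x$ alone. Using smaller cutoffs $\tilde\chi_v$ with a common profile, define

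$$
\mu_0=(\bar\partial F_0)^\uparrow+\sum_v\sum_x\big((\tilde\chi_ve^{g_v})\circ\xi\big)\big(\nu_x-(\bar\partial\mathbf 1_{H_x})^\uparrow\big).
$$

The correction terms have zero image under $\xi$, so $\xi_*\mu_0=\bar\partial F_0$.

On each half-branch that issues from a nonshielding point over some $v\in V\cap\partial W$, with half-edge $\gamma$, put

$$
\Psi=\exp\!\big(\tilde\chi_v(\xi)((\xi-v)/\tau_\gamma)^{-\rho}\big).
$$

Put $\Psi=1$ elsewhere, and define $\mu=\Psi\mu_0$ and $\phi_0=1/\Psi$. By Lemma A.1(a), $\phi_0$ extends to an element of $\mathcal G^s(\mathcal X)$, and

$$
\xi_*(\phi_0\mu)=\bar\partial F_0.
\tag{3.3}
$$

Let $\kappa_\gamma$ be the number of sheets over $\gamma$. Near the fiber over $v$, the measure $\mu$ has the following form.

- On a half-branch over $\gamma$ issuing from a nonshielding point, it is the lift of $\kappa_\gamma^{-1}e^{g_v}\psi_\gamma\bar\partial N$.
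- Near a shielding point, it equals $e^{g_v}(\pm\frac i2+\text{flat})\,d\xi$, so its density is a nonvanishing $\mathcal G^s$ function.

Hence $\mu$ is a finite, nonzero, symmetric measure. Its density is locally $\mathcal G^s$ over the edges. It vanishes near the fibers over $V\setminus\partial W$ and over $\mathcal K\setminus\overline W$.

*Step 4: Local solutions.* A *local solution* at $z_0\in\mathcal K$ consists of a bounded tame function $F$ near $z_0$, vanishing on the outer sectors, and a $\mathcal G^s$ function $\phi$ near $\xi^{-1}(z_0)$, such that

$$
\bar\partial F=\xi_*(\phi\mu)\quad\text{near }z_0.
$$

We claim that the values of $\phi$ on the fiber can be prescribed arbitrarily. There are four cases.

(1) *$\mu$ vanishes near the fiber.* Take $F=0$ and any $\phi$.

(2) *$z_0\in W$ lies on an edge.* Take any $\phi$ supported near the fiber, and let $F$ be the Cauchy transform of $\xi_*(\phi\mu)$. It is tame by Lemma A.1(b).

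(3) *$z_0\in\partial W$ lies on an edge.* Since $[F_0](z_0)\ne0$, the density of $\mu$ is nonzero at some point $x'$ of the fiber. Prescribe $\phi$ on the other sheets, take $F$ to be a constant multiple of $F_0$, and solve for $\phi$ near $x'$. The constant can be chosen to give $\phi(x')$ any value.

(4) *$z_0=v\in V\cap\partial W$.* For a shielding point $x$, the function $F=\mathbf 1_{H_x}$ gives a solution with $\phi(x)\ne0$ and $\phi=0$ near the rest of the fiber.

Now let $x$ be nonshielding, and consider a half-branch at $x$ with half-edge $\gamma$. Take $F=\kappa_\gamma^{-1}e^{g_v}N\psi_\gamma$, so that $\bar\partial F=\kappa_\gamma^{-1}e^{g_v}\psi_\gamma\bar\partial N$. Setting $\phi=1$ on this half-branch accounts for the part of $\bar\partial F$ on $\gamma$. For each other half-edge $\gamma'$, select one half-branch over it to carry the part on $\gamma'$. If it issues from a nonshielding point, take $\phi=\kappa_{\gamma'}\psi_\gamma/(\kappa_\gamma\psi_{\gamma'})$. If it issues from a shielding point, the required $\phi$ is $[N]\psi_\gamma$ times a $\mathcal G^s$ function. Both expressions are flat by (3.2). Put $\phi=0$ on the remaining half-branches.

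Summing these pairs over the one or two half-branches at $x$, we obtain a function $\phi$ that is $1$ plus a flat function on each half-branch at $x$, and flat on all others. It is therefore $\mathcal G^s$ near the fiber, equal to $1$ at $x$, and zero at the other points. This proves the claim.

*Step 5: Global solutions.* Let $(F,\phi)$ be a local solution at $z_0$. The function $\Phi=Fe^{-L}$ is tame and satisfies $F=F_0\Phi$. Take a cutoff $\chi$ at $z_0$ with small support. By Lemma A.2, there is $U$ with $\bar\partial U=-\Phi\bar\partial\chi$ and $U(z_0)=0$. The product rule, justified by mollifying $U$, and (3.3) give

$$
\bar\partial(\chi F+UF_0)=\chi\bar\partial F+U\bar\partial F_0=\xi_*(\tilde\phi\mu),\qquad
\tilde\phi=(\chi\circ\xi)\phi+(U\circ\xi)\phi_0.
$$

Since $\chi F+UF_0$ has compact support, its $\bar\partial$-derivative annihilates all polynomials in $z$. Thus $\tilde\phi\in\mathcal M^s(\mu)$, and $\tilde\phi=\phi$ on the fiber over $z_0$.

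Hence finitely many elements of $\mathcal M^s(\mu)$ span $\mathbb C^{\xi^{-1}(z_0)}$. If $\xi'\ne0$ on this fiber, they also span on all nearby fibers, because these have at most one point near each point of $\xi^{-1}(z_0)$. Otherwise $z_0\in V\setminus\partial W$, so $\mu$ vanishes near the fiber. By (A1), $\xi$ is then real near each point of the fiber, and hence locally at most two-to-one. The functions $1$ and $\beta$, cut off near each of these points, belong to $\mathcal M^s(\mu)$ and span on all nearby fibers. By compactness of $\mathcal K$, Lemma 3.4(b) applies. ∎

Cutoffs and flat functions are unavailable when $s=1$. In that case, the counterexamples come from a duality argument.

**Theorem 3.7.** *Let $A$ be a regular drift. The rank condition is decisive in $\mathcal G^1$ if and only if there is no sealed region. If only finitely many nonreal points have more than one preimage under $\xi$, this is equivalent to $\theta(A)>0$.*

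*Proof.* (Sufficiency): Suppose that an analytic $B$ satisfies the rank condition and has an annihilator $\mu$. We show that $W=W_\mu$ is sealed by $Y_0=\operatorname{supp}\mu\cap\xi^{-1}(\partial W)$. This set is closed. It maps onto $\partial W$, since $F$ cannot be holomorphic near a point that has both an inner and an outer sector.

Fix $z\in\partial W$ and use the notation in the proof of Lemma 3.5. The rows $b_j$ now extend holomorphically to a disc about $z$. Choose holomorphic columns $q_j$ with $b_iq_j=\delta_{ij}$. Then $\bar\partial(Fq_j)=\mu_j$, so $Fq_j$ is holomorphic off $\Gamma_j$. It vanishes on every component of the complement of $\Gamma_j$ that contains an outer sector.

If $x_j\in\operatorname{supp}\mu$, it follows that $x_j$ is shielding and that $Fq_j$ vanishes identically on exactly one side of $\Gamma_j$. Then $Fq_j$ is holomorphic across no point of $\Gamma_j$, so $\operatorname{supp}\mu$ contains a neighborhood of $x_j$. Thus $Y_0$ is relatively open and consists of shielding points.

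(Necessity): Let $W$ be sealed by $Y_0$. Replacing $Y_0$ by $Y_0\cup Y_0^*$, we assume that it is symmetric.

*Step 1: Geometry near $\partial W$.* We claim that, near any $z\in\partial W$, the set $W$ is the union of the $H_x$ with $x\in Y_0\cap\xi^{-1}(z)$. The complement of this union is an intersection of closed sides and contains an outer sector. By (A2), it is the closure of a run of consecutive sectors, just like the intersection of the tangent half-planes. None of these arcs $\Gamma_x$ enters its interior. If the run contained an inner sector, some half-edge in its interior would separate an inner sector from an outer one. This half-edge would lie in $\partial W=\xi(Y_0)$, hence on one of the $\Gamma_x$, which is impossible. The claim follows.

The set $Y_0$ is a finite union of points and compact intervals in the interior of $\mathcal X$. Along each component, the side $H_x$ stays on the left or stays on the right. Enlarge the components slightly and symmetrically, at both ends, to disjoint compact intervals $J$, and let $Y$ be their union. The added points are mapped into $\overline W\setminus\partial W=W$.

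Regard $\mathcal X$ as a subset of $\mathbb C\times[1:n]$, and extend $\xi$ holomorphically. On each $J$, erect a thin open rectangle on the side corresponding to $H_x$. Let $\mathcal R$ be the union of these rectangles. Let $Y'$ be the union of their other three sides, oriented so that each path has the same initial and terminal points as $J$.

For thin rectangles, $\xi(Y')$ is a compact subset of $W$. By the claim, so is $W\setminus\xi(\mathcal R)$. Choose an open set $W'$ containing both, with $\overline{W'}\subset W$. Then $\partial W'\subset\xi(\mathcal R)$. Since $\xi$ is an open map, there is a compact $Z\subset\mathcal R$ with $\partial W'\subset\xi(Z)$.

*Step 2: An estimate for polynomials.* Let $\mathcal U$ be a bounded complex neighborhood of $\mathcal X$ whose closure misses $Z$. Let $\mathcal H$ be the Hilbert space of square-integrable holomorphic functions on $\mathcal U$. Each polynomial $p$ defines a bounded functional

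$$
\ell_p(\phi)=\int_Yp(\xi)\phi\,d\beta,\qquad\phi\in\mathcal H.
$$

For $\zeta\in Z$, let $k_\zeta$ equal $1/(\beta-\zeta)$ on the copy of $\mathbb C$ containing $\zeta$, and $0$ on the others. These functions are uniformly bounded in $\mathcal H$ and on $Y'$. Cauchy's formula gives

$$
\pm2\pi i\,p(\xi(\zeta))=\ell_p(k_\zeta)-\int_{Y'}p(\xi)k_\zeta\,d\beta.
$$

By the maximum principle,

$$
\sup_{W'}|p|\le C\Big(\|\ell_p\|+\sup_{\xi(Y')}|p|\Big).
\tag{3.4}
$$

*Step 3: Interpolation.* Put $\mu=d\beta|_Y$ and $\mathcal M=\bigcap_p\ker\ell_p$. The elements of $\mathcal M$ restrict to elements of $\mathcal M^1(\mu)$. We claim that they take arbitrary values on any finite set $E\subset\mathcal X$.

If not, a nonzero measure $\nu$ supported on $E$ vanishes on $\mathcal M$. Hence $\ell_{p_k}\to\nu$ in norm for some polynomials $p_k$. Let $M_k=1+\sup_{W'}|p_k|$. Along a subsequence, $1/M_k\to\tau$, and $p_k/M_k\to q$ locally uniformly on $W'$. If $\phi$ is a polynomial on each copy of $\mathbb C$, we may move the contour from $Y$ to $Y'$ and pass to the limit, which gives

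$$
\int_{Y'}q(\xi)\phi\,d\beta=\tau\int\phi\,d\nu.
$$

By Lavrentiev's theorem [6], polynomials are dense in the continuous functions on a planar compact set with empty interior and connected complement. This applies to $Y'\cup E$ in each copy of $\mathbb C$. Therefore the nonatomic measure $q(\xi)\,d\beta|_{Y'}$ equals the atomic measure $\tau\nu$, and both vanish. So $M_k\to\infty$ and $q=0$ on $\xi(Y')$. Dividing (3.4) by $M_k$ now gives $1\le0$ in the limit. This proves the claim.

Over an edge with sheets $x_1(z),\dots,x_\kappa(z)$, choose $\phi_1,\dots,\phi_\kappa\in\mathcal M$ such that $\det[\phi_i(x_j(z))]$ is nonzero at one point. This determinant is analytic along the edge and has convergent Puiseux expansions at both ends, so it has finitely many zeros. Do this for every edge, and add functions that span on the fibers over these zeros and over $V$. Then Lemma 3.4(b) applies.

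It remains to prove the last assertion. If $\theta(A)>0$, Theorem 3.6 gives decisiveness for some $s>1$, and hence for $s=1$. Conversely, let $\theta(W)=0$. By symmetry, the edges in $\partial W$ are not real, so each has one sheet. The closure $Y_0$ of the union of these sheets maps onto $\partial W$. Its complement in $\xi^{-1}(\partial W)$ is finite, so $Y_0$ is relatively open and closed.

Every $x\in Y_0$ has a half-branch whose half-edge separates an inner sector from an outer one. The inner sector lies in some $H_{x'}$, so the half-edge lies on $\Gamma_{x'}$. As there is only one sheet, $x=x'$. Thus $x$ is shielding, and $W$ is sealed. ∎

**Corollary 3.8.** *Let $A$ be a regular drift.*

(a) *If every multiple point of $\xi$ is a transversal crossing of two branches at interior parameter values, then $\theta(A)$ is given by (1.1). In this case, the rank condition is decisive in $\mathcal G^1$ if and only if every Jordan curve in $\mathcal K$ has an interior angle less than $\pi$.*

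(b) *If no $\omega_j'$ has a zero on $K$, then the rank condition is decisive in $\mathcal G^s$ for some $s>1$, and hence for real-analytic $B$.*

*Proof.* (a) Exposed sectors occur only at crossings, and there an inner sector is exposed exactly when both of its neighbors are outer. Given a Jordan curve $\Gamma\subset\mathcal K$, take as inner the faces enclosed by $\Gamma$ or by $\Gamma^*$. Every exposed sector is then a convex corner of one of these curves. This gives "$\le$" in (1.1).

Conversely, let $W_0$ be a component of a region $W$. The boundary of the unbounded component of $\mathbb C\setminus\overline{W_0}$ is a graph that separates the plane, so it contains a Jordan curve $\Gamma$. Each edge of $\Gamma$ has an inner face inside and an outer face outside. Hence every convex corner of $\Gamma$ is exposed, which gives "$\ge$". The second assertion follows from Theorem 3.7.

(b) Let $z$ be a point of $\overline W$ with largest imaginary part. It is nonreal and lies in $\partial W$. A shielding point $x$ over $z$ would satisfy $\Gamma_x\subset\overline W$, forcing $\operatorname{Im}\xi'(x)=0$. Hence the inner sectors at $z$ are exposed. So $\theta(W)>0$ for every region, and Theorem 3.6 applies. ∎

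We now apply these results to three families with $n=2$ and $A=\begin{bmatrix}\alpha&-\omega\\ \omega&\alpha\end{bmatrix}$.

**Example 3.9.** Let $\alpha+i\omega=e^{i\beta}$ and $K=[0,\beta_0]$. The case $\beta_0=2\pi$ is the circular drift of [9]. If $\beta_0<\pi$, there is no bounded face. Otherwise, the only region is the unit disc. Its sector at $z=1$ is exposed when $\beta_0\le2\pi$, and no sector is exposed when $\beta_0>2\pi$. It is never sealed, since each component of $\mathcal X$ contains an endpoint. We obtain the following table.

| Parameter range | $\theta(A)$ | The rank condition is decisive exactly for |
|---|---|---|
| $\beta_0<\pi$ | $\infty$ | all $s\ge1$ |
| $\pi\le\beta_0\le2\pi$ | $\pi$ | $1\le s\le2$ |
| $\beta_0>2\pi$ | $0$ | $s=1$ |

For $\beta_0=\pi$, failure above the threshold can be seen explicitly with two inputs. Let $0<\rho<1$, $t=(1+z)/(1-z)$, and $w(z)=t^\rho-t^{-\rho}$. Take

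$$
B(\beta)=\begin{bmatrix}1&\operatorname{Re}\tan w(e^{i\beta})\\ 0&\operatorname{Im}\tan w(e^{i\beta})\end{bmatrix}.
$$

On the upper semicircle, $\operatorname{Im}w=\sin(\pi\rho/2)(|t|^\rho+|t|^{-\rho})$. Hence $B\in\mathcal G^{1+1/\rho}$ by Lemma A.1(a), and $B(0)=B(\pi)=I$. The only multiple fibers lie over $\pm1$, where the rows are $(1,i)$ and $(1,-i)$. So the rank condition holds.

On the other hand, let $Q=\exp(-\tan(\pi\rho/2)(t^\rho+t^{-\rho}))$. Both $Q\cos w$ and $Q\sin w$ are bounded and holomorphic in the disc. By Cauchy's theorem, the measure $Q\cos w\,dz$ on the circle annihilates $z^k(1,\tan w)$ for all $k$. Thus UEC fails. ∎

**Example 3.10.** Let $\alpha=\beta$, $\omega=a(1-\beta^2)$ with $a>0$, and $K=[-2,2]$. The two parabolas enclose a lens with angles $2\arctan 2a$. The rank condition is therefore decisive in $\mathcal G^s$ exactly when

$$
1\le s\le1+\frac2\pi\arctan 2a.
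$$

Every number in $(1,2)$ is thus the critical order of a quadratic drift. ∎

**Example 3.11.** Let $\alpha+i\omega=\frac i2+e^{i\beta}$ and $K=[-\frac\pi6-\delta,\frac{7\pi}6+\delta]$, where $|\delta|<\pi/6$.

For $\delta<0$, the two arcs are disjoint, and the rank condition is decisive for all $s$. For $\delta=0$, they meet end to end at $\pm\sqrt3/2$, with exposed sectors of angle $4\pi/3$, so the critical order is $7/3$. For $\delta>0$, they cross at these points and continue into the hole. The only Jordan curve in the spectrum then has no convex corner. By Corollary 3.8(a), there is a *real-analytic* $B$ that satisfies the rank condition although UEC fails. ∎

## 4. Conclusion

For regular drifts, we have determined every Gevrey class in which the rank condition on the ensemble controllability matrix characterizes UEC, including the critical class and the analytic class. No invariance of the reachable set under the adjoint drift is needed, and the answer is read off from the eigenvalue curves. Our theorems do not cover tangential contacts or stationary points excluded by Definition 3.1, and the general counterexamples come with no bound on the number of inputs. It would be of interest to know how the threshold depends on these features.

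## Appendix A

The classes $\mathcal G^s$ are closed under products, division by nonvanishing functions, and composition with analytic maps. For $s>1$, they contain cutoff functions; see [10].

**Lemma A.1.** *Let $s>1$.*

(a) *Let $\rho\ge1/(s-1)$. Suppose that $f$ is holomorphic and satisfies $|f(z)|\le Ce^{-c|z|^{-\rho}}$ near $0$ in an open angle. Then $f$ is flat on every analytic arc issuing from $0$ whose tangent ray lies in that angle.*

(b) *If $g\in\mathcal G^s$ has compact support in an open analytic arc, then the Cauchy transform of $g\,dz$ has continuous one-sided boundary values on the arc, and they are locally of class $\mathcal G^s$.*

*Proof.* (a) Cauchy's estimates on discs of radius $\delta|z|$ give

$$
|f^{(k)}(z)|\le Ck!\,(\delta|z|)^{-k}e^{-c|z|^{-\rho}}.
$$

The right side tends to $0$ as $z\to0$, and is at most $C^{k+1}(k!)^{1+1/\rho}$.

(b) After an analytic parametrization of the arc, its Cauchy kernel differs from that of the real line by a holomorphic function. On the line, the boundary values of a Cauchy integral are given by bounded Fourier multipliers. The Fourier transform of a compactly supported $\mathcal G^s$ function is $O(e^{-c|\tau|^{1/s}})$. The multipliers preserve this decay, which in turn implies the $\mathcal G^s$ bounds. ∎

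**Lemma A.2.** *Let $s>1$, let $\Phi$ be tame in a small disc about $z_0\in\mathcal K$, and let $\chi$ be a cutoff at $z_0$ supported in this disc. There is a continuous function $U$ on $\mathbb C$ such that*

$$
\bar\partial U=-\Phi\bar\partial\chi,\qquad U(z_0)=0,\qquad U\circ\xi\in\mathcal G^s(\mathcal X).
$$

*It is holomorphic near every vertex, and its construction commutes with $*$.*

*Proof.* The function $-\Phi\bar\partial\chi$ is bounded and supported in an annulus that contains no vertex. Let $U$ be its Cauchy transform, minus the value of that transform at $z_0$. Then $U$ is continuous, and it is holomorphic off the annulus. Near an edge point in the annulus,

$$
\bar\partial(U+\chi\Phi)=\tfrac i2\chi[\Phi]\,dz.
$$

Thus $U+\chi\Phi$ is locally the sum of a holomorphic function and a Cauchy transform as in Lemma A.1(b). Its boundary values are $\mathcal G^s$, and so are those of $\chi\Phi$. Hence $U\circ\xi$ is $\mathcal G^s$ over the annulus, and it is analytic elsewhere. ∎
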